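\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title{A Short Proof of Consensus under Constant Uniform and Nonuniform Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorems of Naderi, Blondin, and Roy on discrete-time consensus over a connected undirected graph with constant symmetric link delays and no self-delay. One conserved sum identifies the consensus value and also reduces convergence to a test on a single eigenvector. Both of their convergence criteria, a step-size bound for uniform delays on regular graphs and a linear matrix inequality on the disagreement subspace, pass this test in a few lines. The proof uses no determinant, root count, diagonalization, or theory of nonnegative matrices. It also gives more: consensus is reached for every choice of delays if the step size lies in $(0,2/\mu)$, where $\mu$ is the largest eigenvalue of the signless Laplacian. When all delays are odd or the graph is a tree, this condition is also necessary for consensus from every initial history. A three-agent example shows that the original step-size bound can fail without regularity.
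\end{abstract}

\section{Introduction}
\label{sec:introduction}

Agents that coordinate over a network know their own states at once but learn the states of their neighbors late. This raises two questions about a consensus algorithm: whether it still converges, and to what value. Naderi, Blondin, and Roy \cite{naderi} recently studied both for a discrete-time multi-agent system (MAS) with constant link delays. Their main result \cite[Thms.~1 and~2]{naderi} expresses the limit as an average of the initial values in which an agent's weight grows with the total delay on its links. The formula is obtained from a left eigenvector of an augmented matrix, verified block by block. Convergence is treated by two separate methods. For uniform delays on regular graphs, a block determinant is factored and Rouch\'e's theorem is applied. For nonuniform delays, a Lyapunov function leads to a linear matrix inequality (LMI).

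Convergence under delays is classical when the step size is below the reciprocal of the maximum degree. Each update is then a convex combination, and results on asynchronous averaging and products of stochastic matrices apply \cite{blondel,xiaowang}. Tian and Liu \cite{tianliu} gave a frequency-domain treatment. The effect of delays on the limit has also been studied. Seuret, Dimarogonas, and Johansson \cite{seuret} computed the consensus value for a common delay in continuous time, and Atay \cite{atay13} did so for distributed delays in discrete and continuous time.

The shortest complete argument known to us for a result of this kind is Atay's \cite[Sec.~5]{atay16}, written for continuous time and a common delay distribution. It locates the roots of a characteristic determinant with Gershgorin's theorem. It then proves that the consensus root is simple, using Jacobi's formula and a lemma on the adjugate of the Laplacian. Finally, it finds the limit from a conserved quantity. In discrete time, the Gershgorin step needs the same small step size as the stochastic-matrix approach. Neither method therefore covers all the step sizes that the LMI of \cite{naderi} admits.

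This paper shortens the argument by using the conserved quantity first. The error lies in the hyperplane on which that quantity vanishes, and this hyperplane contains no nonzero consensus state. No multiplicity has to be computed, so the determinant is no longer needed. What remains is to evaluate a quadratic form at one eigenvector. This covers both criteria of \cite{naderi}, and it yields a delay-independent step-size bound for all connected graphs that we have not seen in the literature.

The individual tools are not new. The conserved sum is that of \cite[Lemma~2]{naderi}, written link by link, and it is the discrete counterpart of \cite[Prop.~3]{atay16}. Its reading as mass in transit is familiar from \cite{hadjicostis}. Passing to an invariant disagreement subspace is standard in the delay-free case \cite{olfati}. Locating eigenvalues by a quadratic form is the numerical range method \cite{lirodman}. The contribution is the proof that results from combining them, together with the sharper bound.

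Section~\ref{sec:preliminaries} sets up the model, and Section~\ref{sec:main} contains the whole proof of the two theorems. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. The Appendix concerns only the sharpness of the bound.

\section{Preliminaries and Problem Description}
\label{sec:preliminaries}

Let $\mathcal G$ be a connected, simple, undirected graph on $n\ge2$ agents, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Sums over $\mathcal E$ count each edge once. The adjacency, degree, and Laplacian matrices are $H$, $\Delta$, and $L=\Delta-H$. The maximum and average degrees are $\Delta_{\max}$ and $\delta_1$, and $\mu$ is the largest eigenvalue of the signless Laplacian $\Delta+H$. For $u\in\mathbb R^n$,
\begin{equation}\label{eq:forms}
u^T(\Delta\pm H)u=\sum_{\{i,j\}\in\mathcal E}(u_i\pm u_j)^2 .
\end{equation}
Thus $L$ is positive semidefinite, and its kernel is spanned by the all-ones vector $\one$. Since $(u_i+u_j)^2\le2u_i^2+2u_j^2$, also $\mu\le2\Delta_{\max}$.

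The components of the priority vectors in \cite{naderi} evolve independently, so it is enough to follow one of them. For $k\ge0$, it obeys
\begin{equation}\label{eq:update}
x_i(k+1)=x_i(k)+c\sum_{j\in\mathcal N_i}\bigl(x_j(k-\tau_{ij})-x_i(k)\bigr),
\end{equation}
where $c>0$ is the step size and the delays $\tau_{ij}=\tau_{ji}$ are nonnegative integers with maximum $\tau_{\max}$. The total delay at agent $i$ is $\psi_i=\sum_{j\in\mathcal N_i}\tau_{ij}$.

The augmented state is
\[
z(k)=[x(k)^T,x(k-1)^T,\ldots,x(k-\tau_{\max})^T]^T .
\]
It satisfies $z(k+1)=Az(k)$, where the real matrix $A$ computes the first block by \eqref{eq:update} and shifts the old blocks down. The all-ones vector $\e$ of the same length satisfies $A\e=\e$. A solution \emph{reaches consensus} with value $\alpha$ if $x(k)\to\alpha\one$, or equivalently $z(k)\to\alpha\e$. The vector $z(0)$ is its \emph{history}. The history is \emph{constant} if $x(-s)=x(0)$ for $1\le s\le\tau_{\max}$, which is the initialization used to derive the consensus values in \cite{naderi}.

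Let $Q=I-\e\e^T/(\e^T\e)$. The LMI of \cite[Lemma~4]{naderi} is \emph{feasible} if some real symmetric positive definite $P$ satisfies
\begin{equation}\label{eq:lmi}
z^T(A^TQPQA-QPQ)z<0\quad\text{whenever }Qz\ne0 .
\end{equation}
The restriction to $Qz\neq0$ is the one made in \cite[App.~II]{naderi}. It is unavoidable, because the form vanishes on multiples of $\e$.

The only fact about stability used below is the standard one: the powers of a linear map on a finite-dimensional complex space tend to zero if and only if all its eigenvalues have modulus less than one, and the decay is then geometric.

\section{Main Results}
\label{sec:main}

Two lemmas serve both delay models. Lemma~\ref{lem:sum} determines the limit, and Lemma~\ref{lem:test} reduces its existence to a property of eigenvectors. Theorems~\ref{thm:uniform} and~\ref{thm:nonuniform} then follow by checking that property.

\begin{lemma}\label{lem:sum}
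The linear form
\[
S(z(k))=\sum_{i=1}^n x_i(k)+c\sum_{i=1}^n\sum_{j\in\mathcal N_i}\sum_{s=1}^{\tau_{ij}}x_j(k-s)
\]
is conserved by \eqref{eq:update}. If a solution with constant history reaches consensus, its value is
\begin{equation}\label{eq:value}
\alpha=\sum_{i=1}^n\pi_ix_i(0),\qquad
\pi_i=\frac{1+c\psi_i}{\sum_{l=1}^n(1+c\psi_l)} .
\end{equation}
\end{lemma}

\begin{proof}
In one step, the innermost sum changes by $x_j(k)-x_j(k-\tau_{ij})$. The delayed terms cancel those in \eqref{eq:update}, so $S$ changes by $c\sum_i\sum_{j\in\mathcal N_i}(x_j(k)-x_i(k))$. This is zero because $\mathcal G$ is undirected. Hence $z(k)\to\alpha\e$ implies $\alpha S(\e)=S(z(0))$. Here $S(\e)=\sum_i(1+c\psi_i)$, and a constant history has $S(z(0))=\sum_i(1+c\psi_i)x_i(0)$.
\end{proof}

In words, agent $j$ sends the amount $cx_j(k)$ to each neighbor, and $S$ adds what the agents hold to what is still traveling.

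\begin{lemma}\label{lem:test}
Suppose that every complex eigenvector of $A$ whose eigenvalue satisfies $|\lambda|\ge1$ is a multiple of $\e$. Then every solution reaches consensus at a geometric rate.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sum}, $A$ maps the complex hyperplane $Z=\ker S$ into itself. Since $S(\e)>0$, $Z$ contains no nonzero multiple of $\e$, so all eigenvalues of $A|_Z$ have modulus less than one. For $\alpha=S(z(0))/S(\e)$, the vector $z(0)-\alpha\e$ lies in $Z$. Therefore $z(k)-\alpha\e=A^k(z(0)-\alpha\e)\to0$ geometrically.
\end{proof}

\subsection{Uniform delays}

The next lemma replaces the Rouch\'e analysis of \cite[App.~I]{naderi}. Equal delays would not shorten its proof, so it is stated for arbitrary ones.

\begin{lemma}\label{lem:disc}
If $c\mu<2$, then for any delays every solution reaches consensus at a geometric rate.
\end{lemma}

\begin{proof}
Let $z$ be an eigenvector of $A$ with $|\lambda|\ge1$. Because $A$ shifts blocks, the blocks of $z$ are $v,\lambda^{-1}v,\ldots,\lambda^{-\tau_{\max}}v$, and we may take $\|v\|_2=1$. The first block of $Az=\lambda z$ reads
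\begin{equation}\label{eq:mode}
(\lambda-1+c\deg(i))\,v_i=c\sum_{j\in\mathcal N_i}\lambda^{-\tau_{ij}}v_j .
\end{equation}
Multiply by $\bar v_i$ and sum over $i$. With $u_i=|v_i|$, the bound $|\lambda^{-\tau_{ij}}|\le1$ gives
\[
\bigl|\lambda-(1-c\,u^T\Delta u)\bigr|\le c\,u^THu .
\]
So $\lambda$ lies in the closed disc whose diameter is the real interval
\[
\bigl[\,1-c\,u^T(\Delta+H)u,\ 1-c\,u^TLu\,\bigr]\subset(-1,1].
\]
Every point of such a disc, other than $1$, has modulus less than one. Hence $\lambda=1$, and \eqref{eq:mode} becomes $Lv=0$. Thus $z$ is a multiple of $\e$, and Lemma~\ref{lem:test} applies.
\end{proof}

The following statement contains Lemma~3 and Theorem~1 of \cite{naderi}. Regularity is not written into that lemma, but it is assumed in the accompanying text and in the proof. Section~\ref{sec:path3} shows that it cannot be dropped.

\begin{theorem}\label{thm:uniform}
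Let every link have the same delay $d\ge1$.
\begin{enumerate}
\item[(a)] If $\mathcal G$ is regular and $c<1/\Delta_{\max}$, then every solution reaches consensus at a geometric rate. For regular $\mathcal G$, this covers every
\begin{equation}\label{eq:old}
c<\min\Bigl(\frac1{d\delta_1},\frac2{\Delta_{\max}}\Bigr).
\end{equation}
\item[(b)] For any connected $\mathcal G$ and any $c>0$, a solution with constant history that reaches consensus has the value
\[
\alpha=\frac{\sum_{i=1}^n(1+cd\deg(i))\,x_i(0)}{n+2cd|\mathcal E|}.
\]
This value lies between $\min_ix_i(0)$ and $\max_ix_i(0)$. The formula equals the uniform average for all $x(0)$ if $\mathcal G$ is regular, and only for $x(0)$ in a hyperplane otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:disc}, since $\mu\le2\Delta_{\max}$ and a regular graph has $d\delta_1\ge\Delta_{\max}$. The formula in (b) is \eqref{eq:value} with $\psi_i=d\deg(i)$. The weights $\pi_i$ are positive and sum to one, which gives the bounds. The difference from the uniform average is the linear form $\sum_i(\pi_i-1/n)x_i(0)$, which vanishes identically exactly when all $\psi_i$ are equal.
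\end{proof}

\subsection{Nonuniform delays}

For particular delays, the LMI may admit step sizes that Lemma~\ref{lem:disc} does not. The same eigenvector test handles it.

\begin{lemma}\label{lem:lmi}
If \eqref{eq:lmi} is feasible, then every solution reaches consensus at a geometric rate.
\end{lemma}

\begin{proof}
Put $R=QPQ$, which is positive semidefinite. Let $Az=\lambda z$, where $z$ is not a multiple of $\e$. Applying \eqref{eq:lmi} to the real and imaginary parts of $z$ gives
\[
0>z^*(A^TRA-R)z=(|\lambda|^2-1)\,z^*Rz .
\]
Hence $|\lambda|<1$, and Lemma~\ref{lem:test} applies.
\end{proof}

The main theorem contains Lemma~4 and Theorem~2 of \cite{naderi}.

\begin{theorem}\label{thm:nonuniform}
Consider \eqref{eq:update} on a connected undirected graph, with constant symmetric delays and $c>0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:lmi} is feasible, or if $c<2/\mu$, then every solution reaches consensus at a geometric rate.
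\item[(b)] Any solution with constant history that reaches consensus, whether or not (a) applies, has the value
\[
\alpha=\frac{\sum_{i=1}^n\bigl(1+c\sum_{j\in\mathcal N_i}\tau_{ij}\bigr)x_i(0)}{n+2c\sum_{\{i,j\}\in\mathcal E}\tau_{ij}} .
\]
The weights are positive and sum to one, so $\min_ix_i(0)\le\alpha\le\max_ix_i(0)$. The formula equals the uniform average for all $x(0)$ if all $\psi_i$ are equal, and only for $x(0)$ in a hyperplane otherwise.\footnote{The exceptional hyperplane is not mentioned in the statements in \cite{naderi}. It must be allowed for, since it contains $x(0)=\one$.}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemmas~\ref{lem:disc} and~\ref{lem:lmi}. The formula in (b) is \eqref{eq:value}, because $\sum_i\psi_i=2\sum_{\mathcal E}\tau_{ij}$. Its properties follow as in the last two sentences of the proof of Theorem~\ref{thm:uniform}.
\end{proof}

\subsubsection{Comparison of step-size bounds}
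On a regular graph, $2/\mu$ equals the classical bound $1/\Delta_{\max}$, which is $d$ times the bound \eqref{eq:old}. On every other connected graph, $2/\mu>1/\Delta_{\max}$. Indeed, by \eqref{eq:forms}, $\mu=2\Delta_{\max}$ forces a maximizing vector to be a multiple of $\one$, and then all degrees to be equal. The next result, which is not used above, shows that $2/\mu$ is the best bound valid for all delays and all histories.

\begin{proposition}\label{prop:sharp}
Suppose that all delays are odd, or that $\mathcal G$ is a tree. For $c>0$, the following are equivalent: (i) $c<2/\mu$; (ii) consensus is reached from every history, constant or not; (iii) the LMI \eqref{eq:lmi} is feasible.
\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Three agents}
\label{sec:path3}
Take the path $1$--$2$--$3$ with $d=1$. Then $\delta_1=4/3$ and $\Delta_{\max}=2$, so \eqref{eq:old} reads $c<3/4$. For $c=2/3$, the updates are
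\begin{align*}
x_i(k+1)&=\tfrac13x_i(k)+\tfrac23x_2(k-1),\qquad i=1,3,\\
x_2(k+1)&=-\tfrac13x_2(k)+\tfrac23\bigl(x_1(k-1)+x_3(k-1)\bigr).
\end{align*}
Substitution shows that
\[
\Phi(k)=x_1(k)+2x_2(k)+x_3(k)-\tfrac43\sum_{i=1}^3x_i(k-1)
\]
satisfies $\Phi(k+1)=-\Phi(k)$. The constant history with $x(0)=[0,1,0]^T$ gives $\Phi(k)=\frac23(-1)^k$, so the solution does not converge. Thus \eqref{eq:old} alone does not guarantee consensus on an irregular graph.

\subsection{Four agents}
The path on four vertices has $\mu=2+\sqrt2$. By Proposition~\ref{prop:sharp}, whatever the delays, the LMI is feasible exactly when
\[
c<2-\sqrt2\approx0.5858 ,
\]
whereas the classical bound is $0.5$. For their four-agent simulation, the authors of \cite{naderi} report a numerical LMI limit of $0.58$ and divergence at $0.59$. Their graph is not listed in that paper. If it is a path, the threshold above accounts for both observations.

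\section{Conclusion}
\label{sec:conclusion}

The consensus theorems of \cite{naderi} were derived from a telescoping sum and an eigenvector test. On connected undirected graphs with constant symmetric delays, the same argument gives consensus for $0<c<2/\mu$. This range is exact for odd delays and for trees when arbitrary histories are allowed. Both steps rely on the delays being constant, and the validity of this range for time-varying delays is not addressed here.

\appendices
\section{Proving Proposition~\ref{prop:sharp}}

Theorem~\ref{thm:nonuniform} shows that (i) and (iii) each imply (ii).

Assume (ii), so that $QA^k\to0$. Since $A\e=\e$, we have $QA^kQ=QA^k$, and hence $QA^k=(QA)^k$ for $k\ge1$. The decay is therefore geometric, and
\[
P=I+\sum_{k\ge1}(QA^k)^T(QA^k)
\]
is well defined and positive definite. Then $QPQ=\sum_{k\ge0}(QA^k)^T(QA^k)$, so $A^TQPQA-QPQ=-Q$. This proves (iii).

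It remains to show that (ii) fails when $c\mu\ge2$. Choose signs $\sigma_i=\pm1$ with $\sigma_i\sigma_j=-(-1)^{\tau_{ij}}$ on every edge. If all delays are odd, take $\sigma_i=1$. On a tree, assign the signs outward from a root. Put $\Sigma=\operatorname{diag}(\sigma_i)$. For $t\ge1$, let $M(t)$ be the real symmetric matrix with diagonal entries $t+1-c\deg(i)$, entries $c(-t)^{-\tau_{ij}}$ on the edges, and zeros elsewhere. Then
\[
M(1)=\Sigma\bigl(2I-c(\Delta+H)\bigr)\Sigma
\]
has least eigenvalue $2-c\mu\le0$, while $M(t)$ is positive definite for large $t$. By continuity of the least eigenvalue, $M(t)v=0$ for some $t\ge1$ and some real $v\ne0$. This is \eqref{eq:mode} with $\lambda=-t$. Hence $x(k)=(-t)^kv$, $k\ge-\tau_{\max}$, solves \eqref{eq:update} and does not converge. \hfill$\square$

\end{document}
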